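\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{exam}{\bf Example}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Queue cores and optimal dispatching on a tree:\\ a constant-factor guarantee up to a round-trip term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One server travels on a tree to serve Poisson demands whose on-site service times are fixed and depend on the demand type. Let $R^*$ be the least mean response time over all dynamic policies, and let $D$ be the longest round trip from the median, service included. We construct in polynomial time a policy with mean response time at most $C(R^*+D)$. The constant $C$ is large but universal: it depends neither on the tree nor on the rates, the service times or the load. The server has exactly the same speed as the optimal one. The policy serves a core of the tree in batches and the rest of the tree by single or paired detours. As an application, the stochastic queue core problem is approximated in the same sense when the path and the order of service are chosen together.
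\end{abstract}

\section{Introduction}
A core of a tree is a path of least total weighted distance to the vertices. Morgan and Slater \cite{MS} found one in linear time, and Peng et al.\ \cite{PSY} extended the notion to subtrees with a given number of leaves.

Berman et al.\ \cite{BLC} located a mobile server that operates as an $M/G/1$ queue, and Chiu et al.\ \cite{CBL} treated the case of a tree. Zaferanieh and Fathali \cite{ZF,FZ} joined the two subjects in the stochastic queue core problem, where the server moves along a path and the path is chosen to make response times short. These models prescribe first come first served (FCFS) order. They leave open how short the response time on a tree can be, and how the server should move to achieve it. FCFS can be worse than the optimum by an unbounded factor (Example~\ref{ex2}).

When the order is free, the problem is known as the dynamic traveling repairman problem. In the plane, Bertsimas and van Ryzin \cite{BR} gave a policy that is optimal in light traffic and others that are within a constant factor in heavy traffic. On a network it is the control problem for a polling system with switchover times. Bertsimas and Xu \cite{BX} derived lower bounds for it, those for dynamic policies being useful mainly in light traffic or for small switchover times. Hu et al.\ \cite{HDP} proved an asymptotic optimality result for large switchover times. Tian and Shone \cite{TS} proposed index heuristics on networks and proved stability, as well as optimality in special cases.

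The closest uniform guarantee is due to Mari et al.\ \cite{MPRS}. They obtained a constant ratio for multi-level aggregation on a tree with Poisson arrivals, by combining periodic and immediate service. In that problem tours take no time, and their length is a cost that may be multiplied by a constant. In a queue, travel uses up capacity, and an arbitrarily small change of speed can change the optimum by an unbounded factor (Example~\ref{ex1}). A guarantee that loses a factor in travel, or gives the server extra speed, therefore does not determine the order of the optimal response time.

In this paper we determine $R^*+D$ within a universal constant on every tree and at every load, and we give a policy with mean response time $O(R^*+D)$ at the true speed. Here $R^*$ is the optimal mean response time of a single server, $D$ is the longest round trip from the median, arrivals are Poisson, and on-site times are fixed for each type. The ratio to the optimum is bounded whenever $D=O(R^*)$. We know of no earlier guarantee of this kind.

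The main step is to find a core for which the spare capacity $s$ left to our policy bounds, up to a constant, the fraction of time that any good policy spends on the core. Constant factors may then be lost on the core, while the load outside it is accounted for with an error of only $O(s)$. Several tools are borrowed: power-of-two periods \cite{Ro}, tour partitioning \cite{HR}, counting customers through the work of small jobs \cite{SGH}, and arrival envelopes \cite{Ch}.

Section 2 contains the model, the main theorem and the definition of the core. Section 3 derives four conditions that every good policy forces. Section 4 builds a policy from these conditions. Section 5 gives the algorithm, the application to locating a path, and two examples.

\section{Problem formulation}
Let $T=(V,E)$ be a tree in which crossing the edge $e$ takes time $\ell_e>0$, and let $d$ be the resulting distance. There are finitely many demand types. Type $v$ has a vertex, also written $v$, an independent Poisson arrival stream of rate $\lambda_v>0$, and an on-site service time $G_v\ge0$ that cannot be interrupted. Several types may share a vertex, and types are seen on arrival. Put $\lambda=\sum_v\lambda_v$ and assume $\sum_v\lambda_vG_v<1$.

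Root $T$ at a median $q$, so that each component of $T-q$ has arrival rate at most $\lambda/2$. Let $T_e$ be the subtree below $e$ and $\lambda_e$ its arrival rate. Edges with $\lambda_e=0$ are of no use and are deleted. Put
$$D=\max_v\,\bigl(2d(q,v)+G_v\bigr).$$

A \emph{policy} is any rule, possibly randomized, that does not know future arrivals. The server may wait or turn anywhere. The system starts empty with the server at $q$. With $N(t)$ the number of customers present, let
$$\overline N(\pi)=\limsup_{H\to\infty}\frac1H\,\E\int_0^HN(t)\,dt,\qquad
\overline R(\pi)=\frac{\overline N(\pi)}{\lambda},\qquad R^*=\inf_\pi\overline R(\pi).$$
In accordance with Little's law, $\overline R(\pi)$ is called the mean response time.

\begin{thm}\label{main}
There is a universal constant $C$ with the following property. For every instance as above, one can compute a number $\widehat W$ and a randomized policy $\pi$ such that
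$$2D\le\widehat W\le2\max(D,R^*)\qquad\text{and}\qquad \overline R(\pi)\le C\,\widehat W .$$
For rational data, the number of arithmetic operations (square roots included) is polynomial in the input length.
\end{thm}

We write $X\lesssim Y$ if $X\le cY$ for a universal $c$. Two large universal constants are fixed below, first $M$ and then $C_1$. Until Section 5 we assume $D>0$ and fix a trial value $k\ge\max(1,\lambda D)$ for the mean number of customers. Put $W=k/\lambda\ge D$.

\subsection{The core}
The \emph{scale} of an edge is $\lfloor\log_2\lambda_e\rfloor$. At most one child edge of $e$ has the same scale as $e$. So the edges split into maximal descending paths of constant scale, called \emph{segments}. Segments of equal scale lie in disjoint subtrees. The \emph{value} of a segment $\sigma$ is $\sum_{e\in\sigma}\ell_e\lambda_e$, and $\lambda_\sigma$ denotes the rate of its top edge.

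Let $J=\lceil Mk\rceil$. The \emph{core} $K$ consists of
\begin{itemize}
\item all segments containing an edge with $\lambda_e\ge1/(2D)$, and
\item the $J$ other segments of greatest value, the least of these values being $\theta$.
\end{itemize}
If fewer than $J$ others exist, take them all and put $\theta=0$. At most $\lambda2^{-a}$ segments have scale $a$, so there are at most $8k+J$ core segments. The core need not be connected. A non-core segment of scale $a$ has length at most $\theta2^{-a}$. Hence, on any root path and for any $x>0$,
\begin{equation}\label{cold}
\text{the non-core edges with $\lambda_e\ge x$ have total length at most }4\theta/x.
\end{equation}

The \emph{gate} $g(v)$ is the lower end of the lowest core edge on the root path of $v$, or $q$ if there is none. The \emph{spur} of $v$ is the path from $g(v)$ to $v$. Define the gate depth, the \emph{size} and the \emph{load} of $v$ by
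$$d_v=d(q,g(v)),\qquad S_v=G_v+2d(g(v),v)\le D,\qquad \rho_v=\lambda_vS_v .$$
For a set $A$ of types, $\lambda(A)$ and $\rho(A)$ denote sums over $A$, and $\rho$ is the total load. Let $\lambda'_e\le\lambda_e$ be the rate of the types whose spur contains $e$. These types share a gate, and $\lambda'_e$ does not increase down a spur.

Customers who wait may share spur edges. To measure this, solve the linear program
\begin{equation}\label{LP}
\Delta=\max\Bigl\{2\sum_v\lambda_v\sum_{e\in\mathrm{spur}(v)}\ell_e\min(1,\lambda'_et_v):\ t_v\ge0,\ \sum_v\lambda_vt_v\le500k\Bigr\}.
\end{equation}
For a maximizer $(t_v)$, call $p_v=256t_v$ the \emph{patience} of $v$. An edge $e$ of the spur of $v$ is \emph{open for $v$} if $\lambda'_ep_v\le1$. Put
\begin{equation}\label{defs}
B=\sum_e\ell_e\lambda'_e\sum_{v:\ e\text{ open for }v}\lambda_vp_v,\qquad s=1-\rho+\frac B{64}.
\end{equation}
The definition of an open edge shows that the inner sum is at most $1$ and that $B\le\rho/2$.

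\subsection{Four conditions}
Let $\widehat K$ be the union of the root paths of the gates. A \emph{period function} $z$ maps the vertices of $\widehat K$ to $\{W,2W,4W,\dots\}$ and does not decrease away from $q$. Write $z(e)$ for its value at the lower end of $e$. If $s>0$, let
$$\Pi=\min_z\Bigl(\sum_v\lambda_vz(g(v))+\frac ks\sum_{e\in\widehat K}\frac{\ell_e}{z(e)}\Bigr).$$

Put $x_i=2^i/\lambda$, and let $I\ge0$ be least with $x_I\ge D$. Note that $I+1\lesssim k$. A \emph{levelling} gives each type a level $i(v)\in\{0,\dots,I\}$ with $S_v\le x_{i(v)}$. For a levelling, let $A_i=\{v:i(v)\le i\}$ and
$$r_i=s+\rho-\rho(A_i)=1+\frac B{64}-\rho(A_i),\qquad \nu_i=\sum_{v\in A_i}\lambda_vS_v^2,\qquad \varphi_v=\sum_{i<i(v)}\frac1{x_ir_i}.$$
When $s>0$, exchanging sums gives
\begin{equation}\label{phi}
\sum_v\rho_v\varphi_v\le\sum_i1/x_i\le2\lambda .
\end{equation}
The conditions are the following.
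\begin{align*}
&\text{(C1)}\quad s>0\ \text{ and }\ B\le128s, &&\text{(C2)}\quad \Pi\le C_1k,\\
&\text{(C3)}\quad \sum_i\frac{\nu_i}{x_ir_i}\le C_1k, &&\text{(C4)}\quad \sum_v\rho_v\sqrt{d_v\varphi_v}\le C_1\sqrt{sk}.
\end{align*}
They concern, in turn, capacity, touring the core, random fluctuations of the work, and the delay that long trips impose on small jobs.

\begin{table}[h]
\centering\small
\begin{tabular}{ll}
$k$, $W$ & trial mean number of customers, and $k/\lambda$\\
$K$, $\theta$ & the core, and a bound on the value of a non-core segment\\
$d_v$, $S_v$, $\rho_v$, $p_v$ & gate depth, size, load and patience of type $v$\\
$\Delta$ & bound on the load that a good policy saves on spurs\\
$B/64$ & load that our policy aims to save by pairing\\
$s$, $r_i$ & spare capacity overall, and for the levels up to $i$
\end{tabular}
\caption{Main terms.}
\end{table}

We extend the arrival streams to negative times when convenient, and use two standard estimates.

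\begin{lem}\label{burst}
Let $X(u,t)$ be the increment over $(u,t]$ of a compound Poisson process with nonnegative jumps, mean $\mu(t-u)$ and variance $\nu(t-u)$.
\begin{enumerate}
\item[(a)] For $\varepsilon>0$, the \emph{burst} $\xi(t)=\sup_{u\le t}\bigl(|X(u,t)-\mu(t-u)|-\varepsilon(t-u)\bigr)$ has mean at most $\nu/\varepsilon$.
\item[(b)] If the jumps are at most $D$ and $\nu L\ge D^2$, then $\E(X(0,L)-\mu L)^+\ge\sqrt{\nu L}/4$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is Kingman's bound \cite{Ki} on the mean maximum of a random walk, applied to each sign and to ever finer time grids. For (b), $Y=X(0,L)-\mu L$ has $\E Y^4\le3(\nu L)^2+D^2\nu L\le4(\nu L)^2$, and $2\E Y^+=\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}$.
\end{proof}

\section{Properties of every good policy}
\begin{prop}\label{nec}
For suitable universal $M$ and $C_1$, if some policy has $\overline N\le k$, then (C1) and (C2) hold, and (C3) and (C4) hold for every levelling.
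\end{prop}

Fix such a policy throughout this section. The \emph{hub} $K_0$ is the subtree formed by $q$ and the edges with $\rho(T_e)>2/3$. These edges have $\lambda_e>2/(3D)$, so they lie in core segments of the first kind. A \emph{trip} is either a maximal time interval off $K_0$ in which somebody is served, or one on-site service at a vertex of $K_0$. A customer is \emph{cleared} at the end of the trip that serves it. Let $N'(t)$ count the uncleared customers, and let $a(t)$ be the time since the server was last at $q$. A trip in progress at $t$ has lasted at most $a(t)+D$.

We twice use the following \emph{splitting fact}. Suppose that the types carry total mass $\mu$, and that each of some disjoint subtrees has mass at most $4\mu/5$. Then there are two sets of types, each of mass at least $\mu/10$, such that none of the subtrees meets both. Indeed, if the types outside the subtrees have mass at least $\mu/10$, use them as both sets. Otherwise take subtrees in decreasing order of mass until $\mu/10$ is reached, and let the other subtrees form the second set.

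\begin{lem}\label{clear}
The upper time averages of $\E a(t)$ and $\E N'(t)$ are at most $100W$ and $500k$.
\end{lem}
\begin{proof}
Apply the splitting fact to the arrival rates and the components of $T-q$. For one of the two sets, everybody who arrived in $(t-a(t),t]$ is still present. Lemma~\ref{burst}(a), with $\varepsilon$ half the rate of the set, gives $\lambda\E a(t)/20\le\E N(t)+4$. This proves the first bound.

A customer who has left but is uncleared at $t$ left after $t-a(t)$. The expected number of these who arrived after $t-2a(t)$ is at most $4\lambda\E a(t)+1$, again by Lemma~\ref{burst}(a). Each of the others stayed in the system for at least $a(t)$, which is at least the time since it left. It is therefore counted in this way for no longer than its own sojourn. The average of $N'$ is thus at most $k+(400k+1)+k$.
\end{proof}

Choose horizons $H\to\infty$ along which $\E N'(H)$ is bounded. Below, $\av{\cdot}$ is the limit of expected time averages along these horizons, and the \emph{rate} of a cumulative quantity is the limit of its expectation divided by $H$. We pass to subsequences so that the finitely many limits used exist. Let $n_v$ be the average number of uncleared customers of type $v$, and $n(A)=\sum_{v\in A}n_v$. Sizes of type $v$ are cleared at rate $\rho_v$.

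\emph{Charge} each customer its on-site time, plus $2\ell_e$ for each edge $e$ of its spur such that no later arrival served in the same trip has $e$ on its spur. The charges in the $n$th trip total at most its duration $\tau_n$. Let $\delta_n\ge0$ be the total size minus the total charge in that trip. Let $\Omega$ be one minus the rate of charges.

For $e\in K\setminus K_0$, let $f_e\le\lambda_e$ be the rate of trips that serve somebody in $T_e$. For $e\in K_0$, let $f_e$ be the rate of excursions from $q$ that reach $T_e$.

\begin{lem}\label{charge}
The rate of $\sum_n\delta_n$ is at most $\Delta$, and $\ \sum_{e\in K}\ell_ef_e\le\Omega\le\min(1,\,1-\rho+\Delta)$.
\end{lem}
\begin{proof}
A customer escapes the charge for $e$ only if another customer with $e$ on its spur arrives while it is uncleared. The policy does not anticipate arrivals, so for type $v$ this has rate at most $\min(\lambda_v,\lambda'_en_v)$. By Lemma~\ref{clear}, the numbers $n_v/\lambda_v$ are feasible in \eqref{LP}. This gives the first claim and the upper bound on $\Omega$. The lower bound holds because the charges are covered by time spent in service or on non-core edges.
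\end{proof}

For a core segment $\sigma$, let $\chi_\sigma$ be the maximum of $1$ and the ratios $\lambda_e/f_e$, $e\in\sigma\setminus K_0$.

\begin{lem}\label{freq}
If $e\in K\setminus K_0$ and $A$ is a set of types in $T_e$, then
\begin{equation}\label{F}
\lambda(A)\le4f_e\,(n(A)+2).
\end{equation}
Moreover $\sum_{\sigma:\,\chi_\sigma\ge32}\sqrt{\chi_\sigma}\lesssim k$, with a constant independent of $M$.
\end{lem}
\begin{proof}
Let $a_e(t)$ be the time since the last end of a trip serving $T_e$, or since time $0$. By Cauchy--Schwarz, $\av{a_e}\ge1/(2f_e)$. All arrivals to $A$ in that time are uncleared, so $\lambda(A)\av{a_e}/2\le n(A)+2$ by Lemma~\ref{burst}(a). This proves \eqref{F}.

Put $t^*_v=n_v/\lambda_v$, and let $e$ attain $\chi_\sigma\ge32$. By \eqref{F}, the types in $T_e$ with $t_v^*\le1/(8f_e)$ have rate at most $16f_e\le\lambda_e/2$. The other types in $T_e$ have $\lambda_et^*_v>\chi_\sigma/8$. Therefore
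$$\sqrt{\chi_\sigma/32}\le\sum_{v\in T_e:\ \lambda_et_v^*\ge1}\lambda_v\sqrt{t_v^*/\lambda_e}.$$
Sum over $\sigma$. A root path meets at most one segment of each scale, so the terms of type $v$ are dominated by a geometric series with sum $O(\lambda_vt^*_v)$. Finally $\sum_vn_v\le500k$.
\end{proof}

The next lemma is the reason no extra speed is needed.

\begin{lem}\label{slack}
For $M$ large enough, $\Delta\le s$, $B\le\min(1,128s)$ and $\Omega+\theta J\lesssim s$. Also $f_e\gtrsim1/W$ for $e\in K_0$, so the total length of $K_0$ is $O(sW)$.
\end{lem}
\begin{proof}
By Lemma~\ref{freq}, for large $M$ at most $J/2$ segments have $\chi_\sigma\ge32$. If $\theta>0$, at least $J/2$ core segments of the second kind then satisfy $\sum_{e\in\sigma}\ell_ef_e\ge\theta/32$. So in all cases $\theta J\le64\Omega$.

In \eqref{LP}, the open edges contribute $B/128$. The other edges on the spur of $v$ have $\lambda_ep_v>1$, so by \eqref{cold} they contribute at most $8\theta\sum_v\lambda_vp_v$. Since $\sum_v\lambda_vp_v\le128000k$, for large $M$ this is at most $\theta J/256\le\Omega/4$. Thus $\Delta\le\Omega/4+B/128$, and Lemma~\ref{charge} gives
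$$\tfrac34\Omega+\tfrac1{128}B\le1-\rho+\tfrac1{64}B=s .$$
This yields $\Delta\le s$, $B\le128s$ and $\Omega+\theta J\lesssim s$. It also gives $\rho\le1+B/128\le1+\rho/256$. Hence $B\le1$, and $\Delta\le1/3$ because $\Omega\le1$.

For $e\in K_0$, the types in $T_e$ are charged at rate at least $2/3-\Delta\ge1/3$. So the excursions reaching $T_e$ fill at least a third of the time. By Cauchy--Schwarz, $1/9\le2f_e\av a\le200Wf_e$. The bound on the length of $K_0$ follows from Lemma~\ref{charge}.
\end{proof}

From now on $M$ is fixed. Fix a levelling, let $U_i(t)$ be the total size of the uncleared customers in $A_i$, and put $u_i=\av{U_i}+W$. Each customer contributes at most $2$ to $\sum_iU_i/x_i$, so
\begin{equation}\label{count}
\sum_iu_i/x_i\lesssim k .
\end{equation}

\begin{lem}\label{var}
We have $s>0$ and $\nu_i/r_i\lesssim u_i$. In particular (C1) and (C3) hold.
\end{lem}
\begin{proof}
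Let $X$ be the size arriving to $A_i$ in $(t-L,t]$, and let $\delta$ be the sum of the $\delta_n$ over trips ending in that interval. The size cleared in it is at most $L+a(t-L)+D+\delta$. Since $U_i\ge0$ and $1-\rho(A_i)\le r_i$,
$$U_i(t)\ge(X-\rho(A_i)L)^+-r_iL-a(t-L)-D-\delta .$$
Average over $t$ and use $\Delta\le s\le r_i$. By Lemma~\ref{burst}(b),
$$\tfrac14\sqrt{\nu_iL}-2r_iL\lesssim u_i\qquad\text{whenever }\nu_iL\ge D^2 .$$
If $s=0$, then $r_I=0$ and $\rho\ge1$, so $\nu_I>0$, and letting $L\to\infty$ gives a contradiction. If $\nu_i/r_i<16D$ the second claim is immediate. Otherwise take $L=\nu_i/(16r_i)^2$, which makes the left side $\nu_i/(128r_i)$.
\end{proof}

\begin{lem}\label{patrol}
$\Pi\lesssim k$.
\end{lem}
\begin{proof}
For a gate $u$, let $z(u)$ be the least allowed period that is at least $1/f_e$ for all $e\in K\setminus K_0$ above $u$. Give any other vertex of $\widehat K$ the least period of a gate below it. This is a period function. Assign each gate $u\ne q$ to the segment $\sigma$ of the edge just above it. Then $z(u)\ge2/(3\lambda_\sigma)$, because $f_e\le\lambda_e$ off the hub and $\lambda_e>2/(3W)$ on it.

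Core edges have $1/z(e)\lesssim f_e$, so they contribute $O(s)$ to $\sum\ell_e/z(e)$. A non-core edge takes its period from a gate of some core segment $\sigma$ below it. By \eqref{cold}, the edges that do so for a given $\sigma$ contribute at most $6\theta$. Their total is $O(\theta J)=O(s)$.

It remains to bound $\sum_v\lambda_vz(g(v))$. Types with period $W$ contribute at most $k$. Group the others by the segment $\sigma$ and the period $z$ of their gate. For given $\sigma$, the groups with $z\le1/\lambda_\sigma$ together contribute at most $1$. Any group $A$ has $z\le2/f_e$ for some $e\in K\setminus K_0$ above its highest gate, so by \eqref{F} it contributes at most $8(n(A)+2)$. For every group of $\sigma$ but the highest, this edge can be taken in $\sigma$, and then $z\le4\chi_\sigma/\lambda_\sigma$. So at most $4+\log_2\chi_\sigma$ groups of $\sigma$ have $z>1/\lambda_\sigma$. There are $O(k)$ core segments, and Lemma~\ref{freq} bounds the total by $O(k)$.
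\end{proof}

For (C4) we show that only a limited amount of work outside $A_i$ can be done in long trips.

\begin{lem}\label{lump}
Let $y_{ni}$ be the total charge in trip $n$ of customers outside $A_i$. For every $Y>0$, the rate of $\sum_ny_{ni}\min(\tau_n,Y)$ is $O(r_iu_i+sY)$.
\end{lem}
\begin{proof}
Write $r=r_i$ and $y_n=y_{ni}\le\tau_n$. If $\rho(A_i)<5/6$, then $r>1/6$, and it suffices that $\sum\tau_n^2$ has rate $O(W)$.

Let $\rho(A_i)\ge5/6$, so that $r\le1$. Every subtree hanging from the hub has load at most $2/3$. The splitting fact gives two subsets of $A_i$, each of load at least $1/12$, such that no such subtree meets both. Let $\xi(t)$ be the sum of the bursts of the size arriving to these two sets and to $A_i$, with $\varepsilon=r/100$. Then $\E\xi(t)\lesssim u_i$ by Lemma~\ref{var}.

Let trip $n$ end at $b_n\le t$. For one of the two sets, nobody arriving during this trip is cleared by it. The size of these arrivals is a difference of two increments ending at $t$, so it is at least $\tau_n/20-2\xi(t)-2\varepsilon(t-b_n)$. After $b_n$, size at least $(1-r-\varepsilon)(t-b_n)-\xi(t)$ arrives to $A_i$. Each later trip $m$ clears at most $\tau_m-y_m+\delta_m$ of the size in $A_i$. Hence $U_i(t)+3\xi(t)\ge Q(t)$, where
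$$Q(t)=\max_{n:\,b_n\le t}\Bigl(\frac{\tau_n}{20}+\sum_{m>n:\ b_m\le t}(y_m-\delta_m)-2r(t-b_n)\Bigr)^+$$
and an empty maximum is $0$. So $\av Q\lesssim u_i$, and $\E Q(H)$ is bounded along our horizons.

Between trip ends, $Q$ falls at speed $2r$ until it reaches $0$. Its values $Q_-$ and $Q_+$ just before and after the end of trip $n$ satisfy
$$Q_+\ge\tau_n/20,\qquad Q_-\le(Q_+-y_n)^++\delta_n .$$
Put $\psi(x)=\int_0^x\min(w,Y)\,dw$. The interval $[Q_+-y_n/40,\,Q_+]$ lies above $\tau_n/40$, so
$$\psi(Q_+)-\psi(Q_-)\ge\frac{y_n}{40}\min\Bigl(\frac{\tau_n}{40},Y\Bigr)-Y\delta_n .$$
The jumps of $\psi(Q)$ up to time $H$ sum to at most $YQ(H)+2r\int_0^HQ\,dt$. Take rates and use $\Delta\le s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nec}]
Only (C4) remains, that is, $\sum_v\rho_v\sqrt{d_v\varphi_vs/k}\lesssim s$. Write $d_v=h_v+c_v$, where $h_v$ is the length of the edges of $K\setminus K_0$ above $g(v)$. The square root is subadditive, so the two parts can be treated separately.

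The part $c_v$ consists of hub edges and non-core edges. By \eqref{cold}, the non-core lengths weighted by $\lambda_v$ total at most $4\theta$ for each core segment. Since $S_v\le W$ and $\rho\le2$, Lemma~\ref{slack} gives $\sum\rho_vc_v\lesssim sW$. Now use $\sqrt{c_v\varphi_vs/k}\le c_v/W+\varphi_vs/\lambda$ and \eqref{phi}.

For the other part put $\eta_v=\sqrt{h_v\varphi_vs/k}$. We have $h_vs/(kx_ir_i)\le2^{-i}$, so $\eta_v\le\sqrt2$. Replacing sizes by charges in $\sum\rho_v\eta_v$ therefore changes it by at most $\sqrt2\Delta\lesssim s$. Let $\hat h_n$ be the largest $h_v$ among the customers of trip $n$. By Lemmas~\ref{charge} and~\ref{slack}, $\sum\hat h_n$ has rate $O(s)$.

Set $Y_i=r_iu_i/s$. For a customer of type $v$ in a trip with $\tau_n>0$, split $\varphi_v$ into the terms with $\tau_n\le Y_i$ and the rest. Apply $\sqrt{ab}\le a/\tau_n+b\tau_n$ to the first sum, and bound the square root for each remaining term by $2^{-i/2}$. This gives
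$$\eta_v\le\frac{\hat h_n}{\tau_n}+\sum_{i<i(v)}\Bigl(\frac s{kx_ir_i}+\frac{2^{-i/2}}{Y_i}\Bigr)\min(\tau_n,Y_i).$$
Multiply by the charge and sum over customers. By Lemma~\ref{lump} and \eqref{count}, the rate of the result is
$$\lesssim s+\sum_i\Bigl(\frac{su_i}{kx_i}+s\,2^{-i/2}\Bigr)\lesssim s.\qedhere$$
\end{proof}

\section{The core policy}
Assume (C1) and (C2). From $s>0$ and $B\le\rho/2$ we get $\rho<2$ and $B<1$. Put $\gamma=104C_1$, and take a period function attaining $\Pi$.

\medskip\noindent\textbf{Streams.} \emph{Class} $c$ consists of the types whose gate has period $z_c=2^cW$. Let $\Lambda_c$ be its rate, and $L_c$ the length of the union of the root paths of its gates. By (C2),
\begin{equation}\label{classes}
\sum_c\Lambda_cz_c\le C_1k,\qquad\sum_cL_c/z_c\le2C_1s .
\end{equation}
Put a type $v$ of class $c$ in \emph{stream} $(c,j)$ if the types of that class with size at least $S_v$ have rate in $(2^{-j-1}\Lambda_c,\,2^{-j}\Lambda_c]$. This stream has rate at most $2^{-j}\Lambda_c$. Its batch size and its share of the tour are
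$$m_{cj}=\bigl\lceil\gamma(3/4)^j\Lambda_cz_c\bigr\rceil,\qquad o_{cj}=\min(D,\,L_c/m_{cj}).$$
The level of a nonempty stream, and of its types, is the least $i\ge0$ such that $x_i$ is at least $o_{cj}$ and at least every size in the stream. We call this the \emph{stream levelling}. Within a class, the level does not decrease with the size.

\begin{prop}\label{suff}
If (C1) and (C2) hold, and (C3) and (C4) hold for the stream levelling, then the policy below has $\overline N\lesssim k$.
\end{prop}

For a type of positive level put
$$\kappa_v=\gamma\Bigl(W+\sqrt{d_vk/(s\varphi_v)}\Bigr),\qquad\omega_v=S_v/\kappa_v\le1 .$$
For level $0$ put $\kappa_v=\omega_v=0$. Let $i^*$ be the first level with $r_i<5s$; it exists because $r_I=s$. The policy has three stages.

\medskip\noindent\textbf{Pairing.} Each customer of level at most $i^*$ is made a \emph{guest} or a \emph{host} by a fair coin. A guest of type $v$ \emph{expires} $p_v$ after it arrives, and every other customer expires on arrival. An arriving host is \emph{eligible} for an unexpired guest, paired or not, if its spur contains an edge open for that guest. Among these guests, the host is offered to the one whose spur overlaps its own in the greatest length, with ties going to the earliest. A guest accepts only its first offer.

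An accepted pair becomes an \emph{item} at once. A customer who expires unpaired becomes an item alone. The members of an item share a gate. The size of an item is the time needed to serve it from the gate and return. So a pair \emph{saves} twice its overlap. An item takes the type of its largest member, and its other member has no greater level.

We start this stage in steady state by simulating the arrivals of a bounded interval before time $0$. Simulated guests that are still waiting at time $0$ are treated as real.

\medskip\noindent\textbf{Batching.} Items wait in the buffer of their stream. When there are $m_{cj}$ of them, they are listed in depth-first order of their gates, and the list is cut by two rules.
\begin{enumerate}
\item Follow the walk from $q$ through the listed gates. Cut after an item whenever the length since the start, or since the last cut of this kind, has reached $D$.
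\item Divide the list into consecutive blocks with $\sum\omega_v\in[1,2)$ and a remainder with $\sum\omega_v<1$. In each block, cut after an item with least $d_v$.
\end{enumerate}
Each piece of the list is a \emph{route}, which starts at $q$, serves its items in order and returns to $q$. The routes of the batch are released together.

\medskip\noindent\textbf{Service.} The server executes released routes without interruption, lowest level first and in order of release within a level. It waits at $q$ only when there is no route.

\medskip
For $v$ in stream $(c,j)$, define the \emph{surcharge} $e_v=4o_{cj}+2d_v\omega_v$. Since $2d_v\omega_v\le S_v$, we have $e_v\le5\min(D,x_{i(v)})$. Let $\lambda^{(i)}$ be the arrival rate of level $i$. Let $n^{(i)}$ be the sum of $m_{cj}-1$ over the streams of level $i$, plus the sum of $\lambda_vp_v$ over its types. Put $r_{-1}=s+\rho\in[1,2]$.

\begin{lem}\label{streams}
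We have $\ \sum_v\lambda_ve_v\le s/4$, $\ \sum_in^{(i)}\lesssim k$, $\ \sum_v\rho_v\kappa_v\varphi_v\lesssim k\ $ and $\ \lambda^{(i)}\lesssim r_{i-1}/x_i$.
\end{lem}
\begin{proof}
By \eqref{classes} and (C4),
$$\sum_v\lambda_ve_v\le\frac4\gamma\sum_{c,j}\Bigl(\frac23\Bigr)^j\frac{L_c}{z_c}+\frac2\gamma\sum_v\rho_v\sqrt{d_v\varphi_vs/k}\le\frac{26C_1s}\gamma=\frac s4 .$$
The second claim follows from \eqref{LP} and \eqref{classes}, and the third from \eqref{phi} and (C4).

The last claim is clear for $i=0$, so let $i\ge1$. The streams with $o_{cj}>x_{i-1}$ have total rate at most $s/x_{i-1}$. Every other stream of level $i$ contains a size above $x_{i-1}$. In class $c$, let $j$ be the least index of such a stream. Then these streams have total rate at most $2^{1-j}\Lambda_c$, while the types of the class with size above $x_{i-1}$ have rate more than $2^{-j-1}\Lambda_c$. The latter types lie outside $A_{i-1}$. Summing over $c$ gives $\lambda^{(i)}x_{i-1}\le s+4(\rho-\rho(A_{i-1}))\le4r_{i-1}$.
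\end{proof}

\begin{lem}\label{routes}
The routes of a batch together last at most the sum of the sizes and surcharges of its items. A route whose items have total size $w$ lasts at most $w+3D$. If its level is positive, then $w^2\le16\sum S_v\kappa_v$, with one term for each item.
\end{lem}
\begin{proof}
The closed walk through the gates has length at most $\min(2L_c,m_{cj}D)\le2m_{cj}o_{cj}$. A cut after an item of type $v$ adds at most $2d_v\le D$. So the first rule at most doubles the walk, and the second adds at most $\sum2d_v\omega_v$. By the first rule, a route walks at most $2D$ between its first and last gates, and at most $D$ to and from $q$. By the second rule, $\sum\omega_v\le4$ on a route. An item has size at most $2S_v$, so Cauchy--Schwarz gives $w^2\le4(\sum\omega_v)(\sum S_v\kappa_v)$.
\end{proof}

Let $Z(u,u')$ be the total saving of the pairs formed in $[u,u']$.

\begin{lem}\label{pair}
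There is $B^*\ge\max(0,B-4s)$ such that, for every $t$,
$$\E\sup_{u\le u'\le t}\Bigl(\frac{B^*}{64}(u'-u)-Z(u,u')-\frac s{16}(t-u')\Bigr)\lesssim D .$$
\end{lem}
\begin{proof}
Define $B^*\le B$ by restricting both the factor $\lambda'_e$ and the inner sum in \eqref{defs} to $A_{i^*}$, keeping the same open edges. Each restriction loses at most half of the load outside $A_{i^*}$. That load is $r_{i^*}-s<4s$, so $B^*\ge B-4s$. We may assume $B^*>0$.

Fix an interval of length $L$, with saving $Z$, and condition on all guests. Each guest has a region of pairs (time, type) from which hosts would be offered to it, and these regions are disjoint. The open edges of a guest form the bottom part of its spur, so every eligible host uses the highest of them. The expected number of hosts in a region is therefore at most $1/2$.

Let $\Phi$ be the integral of the overlap over all regions, within the interval, against the host intensity. A host is the first in its region with probability at least $e^{-1/2}>1/2$. So the conditional mean of $Z$ is at least $\Phi$. The savings of different guests are conditionally independent and lie in $[0,D]$. Using $e^{-y}\le1-y/2$ on $[0,1]$, we get
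$$\E e^{-Z/D}\le\E e^{-\Phi/(2D)} .$$

The overlap of a host includes every edge of its spur that is open for some unexpired guest. The number of unexpired guests for which $e$ is open is Poisson with mean $\frac12\sum\lambda_vp_v\le\frac12$, summed over the $v\in A_{i^*}$ for which $e$ is open. It is positive with probability at least half its mean. Hence $\E\Phi\ge B^*L/8$.

Now $\Phi$ is an integral of a maximum over guests. It increases with the guest configuration, while the gain $\partial_x\Phi\in[0,D]$ from one more guest $x$ decreases with the configuration. Multiply the guest intensity $dx$ by $y\in[0,1]$. The derivative formula and the Harris inequality for Poisson processes \cite[Chapters 19 and 20]{LP} give
$$\frac d{dy}\E_ye^{-\Phi/(2D)}\le-\int\E_y\Bigl[e^{-\Phi/(2D)}\frac{\partial_x\Phi}{4D}\Bigr]dx\le-\E_ye^{-\Phi/(2D)}\cdot\frac1{4D}\frac d{dy}\E_y\Phi .$$
Integrating, $\E e^{-Z/D}\le e^{-B^*L/(32D)}$.

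Finally take the grid $t-mL$, $m\ge0$, with $L=64D/B^*$. By (C1), $sL/16\ge D/32$. Shrinking $[u,u']$ to grid points bounds the supremum by $3D+D\max_{m,m'\ge0}\Gamma_{mm'}$, where
$$\Gamma_{mm'}=m'-\frac m{32}-\frac1DZ\bigl(t-(m+m')L,\ t-mL\bigr).$$
Since $\sum\E e^{\Gamma_{mm'}}\le\sum e^{-m'-m/32}=O(1)$, Jensen's inequality finishes the proof.
\end{proof}

Let $X_i(u,u')$ be the total duration of the routes of level at most $i$ released in $[u,u']$.

\begin{lem}\label{env}
There are random variables $\zeta_i(t)\ge0$ with $\sum_i\E\zeta_i(t)/x_i\lesssim k$ such that, for all $0\le u\le u'\le t$,
$$X_i(u,u')\le\Bigl(1-\frac{r_i}4\Bigr)(u'-u)+\frac{r_i}8(t-u')+\zeta_i(t).$$
\end{lem}
\begin{proof}
Use Lemma~\ref{routes}. Items already in buffers before $u$ contribute at most $7\sum_{l\le i}x_ln^{(l)}$. Give each customer in $A_i$ the weight $S_v+e_v$. Items formed in $[u,u']$ contribute at most the weight of the customers who arrive by $u'$ and do not expire before $u$. If $i\ge i^*$, we may subtract $Z(u,u')$. The weight in question equals
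$$(\text{weight expiring in }[u,t])-(\text{weight arriving in }(u',t])+(\text{weight unexpired at }t).$$
The last term has mean at most $6\sum_{l\le i}x_ln^{(l)}$. Expiries and arrivals each form a compound Poisson process. Both have mean rate $\mu\le1+B/64-r_i+s/4$ and variance rate $O(\nu_i+sD)$.

If $i<i^*$, then $r_i\ge5s$ and $B/64\le2s$, so $\mu\le1-r_i/2$. If $i\ge i^*$, then $\mu-B^*/64\le1-r_i+s/4+s/16\le1-r_i/2$. Apply Lemma~\ref{burst}(a) with $\varepsilon=r_i/32$ to both processes, and Lemma~\ref{pair} when $i\ge i^*$. This gives the stated inequality with
$$\E\zeta_i(t)\lesssim\frac{\nu_i}{r_i}+D+\sum_{l\le i}x_ln^{(l)} .$$
Divide by $x_i$ and sum, using (C3), $\lambda D\le k$ and Lemma~\ref{streams}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{suff}]
By Lemma~\ref{streams}, the first two stages hold $O(k)$ customers on average. It remains to count the customers in unfinished routes.

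Suppose that a route of level $i$ is unfinished at time $t$. Let $u'$ be the release time of the oldest one, and put $\Theta_i(t)=t-u'$. If there is none, put $\Theta_i(t)=0$. Let $u\le u'$ be the start of the maximal interval ending at $t$ throughout which some route of level at most $i$ is unfinished.

The server is busy on $[u,t]$. It works only on routes of level at most $i$ released in $[u,u']$, on routes of lower level released after $u'$, and on the remainder $b\ge0$ of at most one route of higher level that was in progress at $u$. Thus
$$t-u\le b+X_i(u,u')+X_{i-1}(u',t).$$
Lemma~\ref{env} also holds for index $-1$ with $X_{-1}=\zeta_{-1}=0$. Since $r_i\le r_{i-1}$, it gives
\begin{equation}\label{age}
\frac{r_{i-1}}{16}\Theta_i(t)\le\zeta_i(t)+\zeta_{i-1}(t)+b-\frac{r_i}{16}(t-u).
\end{equation}
If the route of higher level started at $t_0$ and has total item size $w$, then the last two terms are at most $3D+(w-r_i(t-t_0)/16)^+$. The positive part has integral $8w^2/r_i$ over $t\ge t_0$. Sum this over all routes of level above $i$ and use Lemma~\ref{routes}. With $\av{\cdot}$ now the upper expected time average, \eqref{age} yields
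$$\Bigl\langle\sum_i\frac{r_{i-1}\Theta_i}{x_i}\Bigr\rangle\lesssim k+\sum_i\frac1{x_ir_i}\sum_{v\notin A_i}\rho_v\kappa_v=k+\sum_v\rho_v\kappa_v\varphi_v\lesssim k .$$

Consider an item in an unfinished route of level $i$. Either it was in a buffer just before $u'$, or it contains a customer of level $i$ who expires in $[u',t]$ or is unexpired at $t$. An item has at most two members. By Lemma~\ref{burst}(a), the expected number of customers in these routes is $O(n^{(i)}+\lambda^{(i)}\E\Theta_i(t)+1)$. Lemma~\ref{streams} and $I+1\lesssim k$ complete the proof.
\end{proof}

\section{Algorithm}
\textbf{Algorithm [Core policy]}
\begin{enumerate}
\item Root the tree at a median and compute $D$.
\item If $\lambda D\le1/2$, return $\widehat W=2D$ and the policy that serves customers in FCFS order by separate round trips from $q$.
\item For $k=2\lambda D,\,4\lambda D,\,8\lambda D,\dots$ do the following.
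\begin{enumerate}
\item Compute the core, solve \eqref{LP} and test (C1).
\item If (C1) holds, compute $\Pi$ and test (C2).
\item If (C2) holds too, form the streams and test (C3) and (C4) for the stream levelling.
\item If all four hold, return $\widehat W=k/\lambda$ and the policy of Section 4.
\end{enumerate}
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{main}]
In step 2 the round trips form an $M/G/1$ queue with load at most $1/2$ and service times at most $D$. The Pollaczek--Khinchine formula gives $\overline R\le2D$. In step 3, every $k>\lambda R^*$ passes the tests by Proposition~\ref{nec}, so $\widehat W\le2\max(D,R^*)$. Proposition~\ref{suff} gives $\overline R\lesssim\widehat W$.

To bound the number of trials, let $|T|$ be the total edge length and $z=(4|T|+D)/(1-\sum\lambda_vG_v)$. Serving the arrivals of each period of length $z$ by one full tour gives $R^*\lesssim z$, by Kingman's bound. So the number of trials is polynomial in the input length. In each trial, \eqref{LP} is a fractional knapsack problem with polynomially many pieces. Periods above $C_1k/\min_v\lambda_v$ cannot occur when (C2) holds. Hence (C2) is decided by a bottom-up dynamic program over polynomially many pairs (vertex, period). The remaining steps are sorting and summation.
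\end{proof}

\begin{cor}
Let $\overline D=\sum_v(\lambda_v/\lambda)(2d(q,v)+G_v)>0$ be the mean round trip. At every load, the policy satisfies $\overline R(\pi)\lesssim(D/\overline D)\,R^*$.
\end{cor}
\begin{proof}
A customer stays at least its on-site time plus its distance from the server on arrival. Its type is independent of the server's position, and the median minimizes the mean distance. So $R^*\ge\overline D/2$.
\end{proof}

We return to the location problem of \cite{ZF}. For a path $P$ between two vertices, move each type to its nearest vertex of $P$ and confine the server to $P$. Let $\overline T_1(P)$ be the mean distance from a demand to $P$, and $\overline G$ the mean on-site time. For $\alpha_1,\alpha_2\ge0$ and $0\le\beta\le1$, the objective of \cite{ZF} with an arbitrary policy $\pi$ on $P$ is
$$F(P,\pi)=\alpha_1|P|+\alpha_2\Bigl(\beta\,\overline R(\pi)+(1-\beta)\bigl(\overline T_1(P)+\overline G\bigr)\Bigr).$$
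Here $\overline R$ is the true mean response time; successive travel times are not assumed independent.

\begin{cor}
Given $l\in[0,\infty]$, one can find in polynomial time a path $P$ of length at most $l$ and a policy $\pi$ such that, for every path $P'$ of length at most $l$ and every policy $\pi'$ on it,
$$F(P,\pi)\lesssim F(P',\pi')+\alpha_2\beta\bigl(|P'|+\max_vG_v\bigr).$$
\end{cor}
\begin{proof}
Apply Theorem~\ref{main} to each of the $O(|V|^2)$ paths. On the path $P'$ we have $D\le2|P'|+\max G_v$. Choose the path that minimizes $F$ with $\overline R$ replaced by $\widehat W$.
\end{proof}

\subsection{Examples}
Both examples use a star with $m\ge3$ edges of length $1/2$, rate $\lambda/m$ at each leaf and no on-site time. Thus $D=1$.

\begin{exam}\label{ex1}
Let $\lambda=1+\varepsilon$ with $0<\varepsilon\le1$. An arrival at an empty leaf, while the server is off that edge, forces a new round trip. So $\lambda(1-(\overline N+1)/m)\le1$, and every policy has $\overline N\ge\varepsilon m/2-1$. A server that is faster by the factor $1+2\varepsilon$ achieves $\overline N=O(1/\varepsilon)$ by FCFS round trips, whatever $m$ is.
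\end{exam}

\begin{exam}\label{ex2}
Let $\lambda=1$ and let $m$ be large. If $J\le m/2$, the core consists of $J$ edges, $\rho=\nu_0=1-J/m$ and $B\lesssim k/m$. So $s$ has order $k/m$. There is one level, and (C3) forces $k\gtrsim\sqrt m$. Conversely, if $C_1$ is taken large enough, $k=\sqrt m$ satisfies all four conditions, with period $W$ at the centre and period about $m$ at the core leaves. Hence $R^*=\Theta(\sqrt m)$, attained with a core of order $\sqrt m$ edges.

The FCFS server of \cite{ZF}, which goes directly from one customer to the next, has independent travel times here. They equal $1$ with probability $1-1/m$ and $0$ otherwise. Its mean queueing delay is $(m-1)/2$.
\end{exam}

\section{Summary and conclusion}
For one server on a tree, with Poisson arrivals and fixed on-site times for each type, four deterministic conditions determine $R^*+D$ within a universal factor. A policy built on a core attains this bound at the true speed, and the same guarantee carries over to choosing a path together with its policy. The constant is far too large for practical use, and we have not tried to reduce it. We have not removed the additive term $D$, which matters when a few rare demands are very distant or very long. Removing it, and extending the result to networks with cycles, are left open.

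\end{document}
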